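\documentclass[11pt, leqno]{article}

\usepackage{amsmath, amsthm, amssymb, fullpage, cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{\huge Heavy-Traffic Scaling of Max-Weight-$\alpha$ Scheduling in Queueing Networks with Heavy-Tailed Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the Max-Weight-$\alpha$ policy in single-hop queueing networks with mutually independent IID arrival processes, possibly of infinite variance. Markakis, Modiano, and Tsitsiklis bounded the sum of the steady-state moments $E[Q_f^{\alpha_f}]$ by a quantity of order $(1-\rho)^{-\max\{1,\alpha_1,\ldots,\alpha_F\}}$, where $\rho$ is the traffic intensity. We let the arrival rates approach, along a ray, a boundary point of the stability region with coordinates in $(0,1)$ and any number of bottlenecks, and we assume tail bounds that are uniform in $\rho$. First, we replace the exponent above by $\max\{a,b\}$, where $a$ and $b$ are explicit functions of the bottlenecks, the tails, and the $\alpha$-parameters. The new exponent is never larger than the old one. It is strictly smaller if, for example, every flow has $\alpha_f<1$ and a bounded moment of order above $1+\alpha_f$. Then, if the tail bounds of index below two are matched by power-law lower bounds, we show that no stabilizing policy has an exponent below $a$. In that case Max-Weight-$\alpha$ is order optimal whenever $a\geq b$. This covers all $\alpha\in(0,1]^F$ when the arrivals have bounded moments of all orders, as well as a class of networks with both heavy-tailed and light-tailed flows. Finally, for equal $\alpha$-parameters, we show that a heavy-tailed flow outside all bottlenecks can force the exponent $b$. The upper bounds rest on a convex Lyapunov function whose gradient respects the decisions of the policy even when it is evaluated at a perturbed state. Our multiplicative constants are not explicit.
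\end{abstract}


\section{Introduction}

\par We study how queue lengths grow with the load in single-hop queueing networks where some flows have infinite variance. Such networks model switches and wireless systems, in which only certain sets of queues can be served together. The Max-Weight policy of Tassiulas and Ephremides \cite{TE92} stabilizes them at all admissible rates. However, Markakis, Modiano, and Tsitsiklis \cite{MMT11} showed that under this policy a heavy-tailed flow makes the expected delay of every conflicting flow infinite.

\par The remedy analyzed in \cite{MMT11} is the \textbf{Max-Weight-$\alpha$ policy}, which gives queue $f$ the weight $Q_f^{\alpha_f}$. Theorem 3 of \cite{MMT11}, which extends a result of Eryilmaz \emph{et al.} \cite{ESP05} for parallel queues, states that if the arrivals of each flow $f$ have a bounded moment of order $1+\alpha_f$, then the network is stable and
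\begin{equation}\label{eq:old}
\sum_{f=1}^F E[Q_f^{\alpha_f}] = O\Big((1-\rho)^{-\max\{1,\alpha_1,\ldots,\alpha_F\}}\Big),
\end{equation}
where $\rho$ is the traffic intensity. Corollary 2 of \cite{MMT11} gives a matching lower bound when the $\alpha$-parameters are equal and at least one. A heavy-tailed flow, though, needs $\alpha_f<1$, while light-tailed flows are protected by giving them $\alpha_f=1$. So the correct scaling was left open in the very case for which the policy is proposed.

\par Subsequent work on heavy tails has mostly concerned a fixed load. Jagannathan \emph{et al.} \cite{JMMT10} derived tail asymptotics for two parallel queues. For the ordinary Max-Weight policy, a delay stability region was determined in \cite{MMT12}, and Sharifnassab and Tsitsiklis \cite{ST21} characterized robust delay stability in general networks. The heavy-traffic literature, in turn, has mostly concerned light tails. Stolyar \cite{S04} obtained a diffusion limit under resource pooling, and Shah and Wischik \cite{SW12} proved multiplicative state space collapse without it. Sharp steady-state results are available for linear weights \cite{ES12,HM19,MS15}, and the sample path bound of \cite{STG18} is also for linear weights. For a common $\alpha<1$ and Bernoulli traffic, Shah \emph{et al.} \cite{STZ10} proved that the queue lengths have finite means, and exponential tails beyond a threshold. To our knowledge, the order of the left-hand side of Eq.~\eqref{eq:old} has not been determined for general networks with several bottlenecks and unequal $\alpha$-parameters, even under Bernoulli traffic.

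\par We consider independent IID flows with rate vector $\rho\lambda^*$, where $\lambda^*\in(0,1)^F$ is a fixed boundary point of the stability region, and we assume tail bounds that are uniform in $\rho$. Our \textbf{main contributions} are the following: i) we replace the exponent in Eq.~\eqref{eq:old} by an explicit number $\max\{a,b\}$, which is never larger and can be much smaller; ii) under matching lower bounds on the heavy tails, we show that every stabilizing policy has exponent at least $a$, so that Max-Weight-$\alpha$ is order optimal when $a\geq b$; iii) under the same tail assumptions and with equal $\alpha$-parameters, we exhibit networks where $b>a$ and the exponent of Max-Weight-$\alpha$ is exactly $b$. The method also gives a time-average bound for arbitrary arrival sequences.

\par Several ideas come from earlier work. Moving backlog to cheap queues, along directions that waste no capacity, is the principle behind the equivalent workload formulations of Harrison and Van Mieghem \cite{HV97}. Lower bounds based on bottleneck workloads appear in \cite{ES12,SW08}. Making a descent argument tolerate errors near switching surfaces is the theme of the perceptron cycling theorem \cite{BL70}, of the analysis of Max-Weight at critical load in \cite{AJS07}, and of the invariant regions sought for reaction networks in \cite{C15} and obtained, as convex sets, in \cite{O26}. Our construction uses the selection rule of power diagrams \cite{A87}. What the steady-state problem requires, and what we supply, is one smooth convex function that tolerates a fixed error in the weights over the whole state space, although its coordinates live on different scales.

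\par Section 2 sets up the model and defines the exponents $a$ and $b$. Section 3 explains the results on a small network. Section 4 presents the upper bounds, and Section 5 the lower bounds and examples. Section 6 discusses what remains open. The longer proofs are in the appendices.


\bigskip\section{Model and Problem Formulation}

\par We use the model of \cite{MMT11}. We denote by $\|\cdot\|$ the maximum norm, by $\|\cdot\|_1$ the sum norm, and by $e_f$ the $f^{th}$ unit vector. We write $z^+=\max\{z,0\}$ and $[z]^\gamma=\sgn(z)|z|^\gamma$. The notation $x\asymp y$ means that $x$ and $y$ are within positive constant factors of each other.

\par Time is slotted, and there are $F$ traffic flows, each with its own queue. Queue $f$ receives $A_f(t)\in\Z_+$ packets at the end of slot $t$. Except in Section 4.3, the arrival processes are IID over time and mutually independent, with rate vector $\lambda$. Flow $f$ is \textbf{heavy-tailed} if $E[A_f^2(0)]=\infty$, and light-tailed otherwise.

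\par The feasible schedules form a set $\cS\subset\{0,1\}^F$. We add to $\cS$ all subsets of its elements, which does not change the stability region, and we assume that it contains every $e_f$. Two flows \textbf{conflict} if no schedule contains both. Let $S(t)\in\cS$ be the vector of packets actually transmitted in slot $t$. Then $S(t)\leq Q(t)$, and
\[
Q(t+1)=Q(t)+A(t)-S(t).
\]
Unless stated otherwise, $Q(0)=0$. We call a policy \textbf{stabilizing} if $Q(t)$ converges in distribution, and we denote the limit by $Q$.

\par Fix $\alpha\in(0,\infty)^F$, and define $\phi:\R^F\to\R^F$ by $\phi_f(x_f)=[x_f]^{\alpha_f}$. Under the Max-Weight-$\alpha$ policy,
\[
S(t)\in\arg\max_{s\in\cS}\ \phi(Q(t))\cdot s,
\]
with ties broken at random as in \cite{MMT11}. Our performance metric is
\[
J=\sum_{f=1}^F E[Q_f^{\alpha_f}].
\]

\par Let $\cC$ be the convex hull of $\cS$. The traffic intensity of $\lambda$ is the smallest $\rho$ such that $\lambda\in\rho\,\cC$. We fix a vector $\lambda^*\in(0,1)^F$ of intensity one, and consider a family of arrival distributions with
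\[
\lambda=(1-\eps)\lambda^*,\qquad \eps=1-\rho\in(0,1/2].
\]
We write $B_f=1+A_f(0)$ and $\xi_f(t)=A_f(t)-\lambda_f$.

\medskip\par\textbf{Assumption 1: (Upper Tails)} There are constants $M$ and $\kappa_f\geq1+\alpha_f$, independent of $\eps$, such that for every flow $f$,
\[
E\big[B_f^{1+\alpha_f}\cdot1_{\{B_f>x\}}\big]\leq Mx^{1+\alpha_f-\kappa_f},\qquad\forall x>0,
\]
and such that $E[B_f^2]\leq M$ if $\kappa_f\geq2$.

\medskip\par This holds if $E[B_f^{\kappa_f}]\leq M$. The choice $\kappa_f=1+\alpha_f$ is therefore the hypothesis of Theorem 3 of \cite{MMT11}, imposed uniformly in $\eps$. By that theorem, Max-Weight-$\alpha$ is stabilizing under Assumption 1. The assumption also holds if $P(A_f(0)>x)=O(x^{-\kappa_f})$ uniformly in $\eps$, with $\kappa_f>1+\alpha_f$ and $\kappa_f\neq2$. The next assumption is needed only for lower bounds.

\medskip\par\textbf{Assumption 2: (Lower Tails)} If $\kappa_f<2$, then $P(A_f(0)>x)\geq x^{-\kappa_f}/M$, for all $x\geq1$.

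\medskip\par The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $\cS$, $\lambda^*$, $\alpha$, $(\kappa_f)$, and $M$, but never on $\eps$.

\medskip\par\textbf{Definition 1: (Bottlenecks)} A bottleneck is a vector $w$ with $w\cdot\lambda^*=\max_{s\in\cS}w\cdot s=1$. Flow $f$ is a bottleneck flow if $w_f>0$ for some bottleneck $w$. We denote by $\cT$ the subspace of vectors orthogonal to all bottlenecks.

\medskip\par The vector $\lambda^*$ is positive, and $\cC$ is closed under setting coordinates to zero. So every facet of $\cC$ that contains $\lambda^*$ has a nonnegative outer normal, which can be scaled to a bottleneck. For the same reason all bottlenecks are nonnegative. It follows that a bottleneck exists, and that
\begin{equation}\label{eq:free}
\lambda^*+v\in\cC,\qquad\mbox{for all sufficiently small } v\in\cT.
\end{equation}

\medskip\par\textbf{Definition 2: (Scaling Exponents)} For each flow $j$, let $\bar\alpha_j$ be the smallest number $\beta\geq0$ such that
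\[
e_j\in\cT+\mathrm{span}\{e_f:\alpha_f\leq\beta\},
\]
and let $\theta_j=1/(\min\{\kappa_j,2\}-1)$. We define
\[
a=\max_j\ \bar\alpha_j\theta_j,\qquad\qquad b=\max_j\Big\{(\alpha_j-1)^++\frac{\alpha_j}{\kappa_j-1}\Big\}.
\]

\medskip\par Notice that $\bar\alpha_j\leq\alpha_j$, and that $\bar\alpha_j>0$ exactly when $j$ is a bottleneck flow. In particular, $a>0$.

\medskip\par\textbf{Definition 3: (Order Optimality)} Max-Weight-$\alpha$ is order optimal if, for all small $\eps$, its value of $J$ is at most $C$ times the infimum of $J$ over all stabilizing policies.


\bigskip\section{Overview of Main Results}

\par This section is informal. We begin with the meaning of the two exponents. Over $n$ slots, the arrivals of flow $j$ fluctuate by about $n^{1/\min\{\kappa_j,2\}}$, while the spare capacity of a bottleneck is $\eps n$. The two balance at a backlog of order $\eps^{-\theta_j}$. By Eq.~\eqref{eq:free}, this backlog can be moved along $\cT$ without wasting capacity, so it can be stored in queues whose parameters are at most $\bar\alpha_j$. There it costs $\eps^{-\bar\alpha_j\theta_j}$. Thus, \textbf{$a$ is the cost of storing each fluctuation in the cheapest possible place}.

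\par The exponent $b$ accounts for single large batches, which influence the policy before they can be moved. Batches larger than $x$ bring traffic at a rate of order $x^{1-\kappa_j}$. The spare capacity pays for the waste that they cause once $x\geq\eps^{-1/(\kappa_j-1)}$, and a batch of that size has weight $\eps^{-\alpha_j/(\kappa_j-1)}$. The extra term for $\alpha_j>1$ arises because the weight of a long queue is then sensitive to a single packet.

\par Consider the network of Figure 3 of \cite{MMT11}, where the server works either on queues 1 and 2 together, or on queue 3. Let flow 1 have a power-law tail of index $3/2$, and let flows 2 and 3 be Bernoulli. Take $\alpha=(1/10,1,1)$, for which Eq.~\eqref{eq:old} gives $J=O(1/\eps)$. If $\lambda_1^*>\lambda_2^*$, the only bottleneck is $(1,0,1)$, and all fluctuations can be stored in queue 1. Our results give $J\asymp\eps^{-1/5}$. In particular, \textbf{the expected length of queue 3 is $O(\eps^{-1/5})$, although flow 3 is a bottleneck flow and conflicts with heavy-tailed traffic}. If $\lambda_1^*\leq\lambda_2^*$, then $(0,1,1)$ is a bottleneck and $J\asymp1/\eps$. In both cases no policy has a better order.

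\par Now let all three parameters equal $1/10$, and let $\lambda_1^*<\lambda_2^*$. Flow 1 is in no bottleneck, $a=1/10$, and $b=1/5$. A large batch of flow 1 nevertheless starves queue 3, and so wastes capacity of the bottleneck $(0,1,1)$. We show that $J\asymp\eps^{-1/5}$. Thus, \textbf{a heavy-tailed flow outside all bottlenecks can determine the scaling of the network}.


\bigskip\section{Max-Weight-$\alpha$ Scheduling in Heavy Traffic}

\subsection{The Main Result}

\par\textbf{Theorem 1: (Scaling under Max-Weight-$\alpha$)} Suppose that the network of Section 2 satisfies Assumption 1 and operates under Max-Weight-$\alpha$. Then, for all $\rho\in[1/2,1)$,
\[
\sum_{f=1}^F E[Q_f^{\alpha_f}]\leq\frac{C}{(1-\rho)^{\max\{a,b\}}}.
\]

\begin{proof}
(Sketch) We subtract from $Q(t)$ an auxiliary process $W(t)\in\cT$, which holds the fluctuations that have not yet been moved to cheap queues. The noise of $Q(t)-W(t)$ then acts only on the cheap coordinates. We apply the Lyapunov function of Section 4.2 to this difference, at a scale $R$ of order $\eps^{-\max\{a,b\}}$. The second order term of the drift is absorbed because $R\geq\eps^{-a}$. The error due to $W(t)$ is absorbed because $R\geq\eps^{-b}$. The complete proof is in Appendix 4.
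\end{proof}

\par Since $\kappa_j-1\geq\alpha_j$, the contributions of flow $j$ to $a$ and $b$ are at most $\max\{1,\alpha_j\}$. So \textbf{the exponent in Theorem 1 never exceeds the one in Eq.~\eqref{eq:old}}. If $\alpha_j<1$ and $\kappa_j>1+\alpha_j$ for all $j$, it is strictly smaller, in every network. As Section 3 shows, it can also be strictly smaller when the light-tailed flows have parameter one.

\medskip\subsection{A Lyapunov Function that Tolerates Errors}

\par The proof of Eq.~\eqref{eq:old} uses the Lyapunov function whose gradient is $\phi$. Its drift bound contains a term of order one, which becomes $1/\eps$ in the moment bound. One would like to smooth this function, or to evaluate it at $Q(t)-W(t)$. But either change moves the gradient, and the schedule chosen by the policy need not have maximum weight for the new gradient. The next lemma removes this obstacle.

\medskip\par\textbf{Lemma 1:} There is a constant $C$, depending only on $F$ and $\alpha$, with the following property. For every $R>0$ there is a differentiable convex function $V_R:\R^F\to\R_+$, with $V_R(0)=0$, such that for every $x$ the gradient $g=\nabla V_R(x)$ satisfies:

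\par i) $\|g-\phi(x)\|\leq CR$;

\par ii) if $\|v-\phi(x)\|\leq R$, every maximizer of $v\cdot s$ over $\cS$ is a maximizer of $g\cdot s$ over $\cS$;

\par iii) for every $u\in\R^F$,
\begin{align*}
V_R(x+u)\leq V_R(x)+g\cdot u&+C\sum_{f:\,\alpha_f\leq1}|u_f|\min\big\{|u_f|^{\alpha_f},R^{1-1/\alpha_f}|u_f|\big\}\\
&+C\sum_{f:\,\alpha_f>1}\big(u_f^2|g_f|^{1-1/\alpha_f}+|u_f|^{1+\alpha_f}\big).
\end{align*}

\begin{proof}
(Sketch) We round the weight vector so that near ties between schedules become exact ties, and so that the rounded vector is a subgradient of a convex function. We then smooth that function. The complete proof is in Appendix 2.
\end{proof}

\par We measure the size of a perturbation $z\in\R^F$ of the state by
\[
\Gamma(z)=\max_f\ \eps^{-(\alpha_f-1)^+}(1+|z_f|)^{\alpha_f}.
\]
In the following drift inequality, perturbations of size up to $R$ contribute no error term.

\medskip\par\textbf{Lemma 2:} There are constants $C_1$ and $C$, depending only on $F$ and $\alpha$, such that the following holds for all $R>0$ and $\eps\in(0,1]$, with $V=V_{C_1R}$. Let $q\in\R_+^F$, let $s$ maximize $\phi(q)\cdot s$ over $\cS$, and let $\sigma\in(1-\eps)\cC$ and $z\in\R^F$. Set $x=q-z$ and $g=\nabla V(x+\sigma-s)$. Then,
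\[
V(x+\sigma-s)-V(x)\leq-\frac\eps2\|\phi(q)\|-\frac\eps4\|g\|+C\eps R+C\,\Gamma(z)1_{\{\Gamma(z)>R\}}.
\]

\begin{proof}
See Appendix 3.
\end{proof}

\medskip\subsection{Arbitrary Arrival Sequences}

\par Lemma 2 is deterministic, so it also applies to correlated traffic, a direction raised in Section 6 of \cite{MMT11}. In the spirit of resource augmentation \cite{KP00}, we compare Max-Weight-$\alpha$ with a scheduler that knows the future but is slower by a factor $1-\eps$.

\medskip\par\textbf{Theorem 2: (Sample Path Bound)} Let $A(0),A(1),\ldots$ be any sequence in $\Z_+^F$, and let $Q(t)$ evolve under Max-Weight-$\alpha$ from $Q(0)=0$. Let $\eps\in(0,1]$, let $\sigma(t)$ be any sequence in $(1-\eps)\cC$, and set $W(t)=\sum_{i<t}(A(i)-\sigma(i))$. For $T\geq1$, let $\bar\Gamma_T$ be the average of the $\lceil\eps T\rceil$ largest of the numbers $\Gamma(W(0)),\ldots,\Gamma(W(T-1))$. Then,
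\[
\frac1T\sum_{t<T}\sum_{f=1}^FQ_f^{\alpha_f}(t)\leq C\,\bar\Gamma_T,
\]
where $C$ depends only on $F$ and $\alpha$.

\begin{proof}
The sequence $X(t)=Q(t)-W(t)$ starts at zero and has increments $\sigma(t)-S(t)$. Summing Lemma 2 and using $V\geq0$ and $V(0)=0$, we get, for every $R>0$,
\[
\frac1T\sum_{t<T}\|\phi(Q(t))\|\leq CR+\frac{C}{\eps T}\sum_{t<T}\Gamma(W(t))1_{\{\Gamma(W(t))>R\}}.
\]
Let $k=\lceil\eps T\rceil$, and let $R$ be the $k^{th}$ largest of the numbers $\Gamma(W(t))$. Then $R\leq\bar\Gamma_T$. The last sum is zero if $k=1$, and at most $k\bar\Gamma_T\leq2\eps T\bar\Gamma_T$ otherwise.
\end{proof}

\par If all $\alpha_f\leq1$, then $\Gamma(W)\asymp1+\sum_f|W_f|^{\alpha_f}$. The average cost of Max-Weight-$\alpha$ is then controlled by the cost of the slower scheduler during its worst $\eps$-fraction of slots, with no factor $1/\eps$.


\bigskip\section{Lower Bounds and Order Optimality}

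\subsection{Arbitrary Scheduling Policies}

\par\textbf{Theorem 3: (Universal Lower Bound)} Suppose that the network of Section 2 satisfies Assumptions 1 and 2. There exist $c>0$ and $\rho_0<1$ such that, for all $\rho\in[\rho_0,1)$ and under every stabilizing policy,
\[
\sum_{f=1}^F E[Q_f^{\alpha_f}]\geq\frac{c}{(1-\rho)^{a}}.
\]

\begin{proof}
(Sketch) Let flow $j$ attain $a$. Some linear combination $w$ of bottlenecks involves flow $j$, but no flow whose parameter is below $\bar\alpha_j$. A policy can steer $w\cdot Q(t)$ only by wasting capacity, and hence only at an average rate $O(\eps)$. This cannot cancel fluctuations of order $\eps^{-\theta_j}$. The complete proof is in Appendix 5.
\end{proof}

\par Theorems 1 and 3 show that, under Assumptions 1 and 2, \textbf{Max-Weight-$\alpha$ is order optimal whenever $a\geq b$}. We give two consequences. All moment and tail bounds in them are uniform in $\eps$, and all orders refer to $\eps\to0$.

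\medskip\par\textbf{Corollary 1: (Traffic with All Moments)} Suppose that $\alpha\in(0,1]^F$, and that the arrivals have bounded moments of every order. Then Max-Weight-$\alpha$ is order optimal, and $J\asymp\eps^{-\max_j\bar\alpha_j}$.

\begin{proof}
Take all $\kappa_j$ large. Then $\theta_j=1$, Assumption 2 is vacuous, and $b\leq a$ because $a>0$.
\end{proof}

\par The next result concerns the choice of parameters recommended in Corollary 1 of \cite{MMT11}.

\medskip\par\textbf{Corollary 2: (Mixed Traffic)} Suppose that there is at least one heavy-tailed flow, and that each such flow has $P(A_f(0)>x)\asymp x^{-\kappa_f}$ for $x\geq1$, with $\kappa_f\in(1,2)$. Let $\kappa$ be the smallest of these indices. Suppose that the other flows have bounded moments of every order. Give the heavy-tailed flows a common parameter $\alpha_0<\kappa-1$, and the other flows the parameter 1.

\par i) If some nonzero linear combination of bottlenecks vanishes on all heavy-tailed flows, then $J\asymp1/\eps$, and Max-Weight-$\alpha$ is order optimal.

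\par ii) Otherwise, $J=O(\eps^{-\alpha_0/(\kappa-1)})$. If, in addition, some flow of index $\kappa$ is a bottleneck flow, then $J\asymp\eps^{-\alpha_0/(\kappa-1)}$, and Max-Weight-$\alpha$ is order optimal.

\begin{proof}
Assumptions 1 and 2 hold with arbitrarily large indices for the light-tailed flows, so we may take $b=\alpha_0/(\kappa-1)<1$. Consider the span of $\cT$ and the unit vectors of the heavy-tailed flows. In case (i) it is a proper subspace, so $\bar\alpha_j=1$ for some light-tailed $j$, and $a=1$. In case (ii) it is $\R^F$, so $\bar\alpha_j\leq\alpha_0$ for all $j$, and $a\leq b$. A bottleneck flow of index $\kappa$ has $\bar\alpha_j=\alpha_0$, which gives $a=b$. Now apply Theorems 1 and 3.
\end{proof}

\par In case (ii), the expected length of every light-tailed queue is $O(\eps^{-\alpha_0/(\kappa-1)})$, whereas Eq.~\eqref{eq:old} gives $O(1/\eps)$. The exponent can be made arbitrarily small by decreasing $\alpha_0$, with a constant that depends on $\alpha_0$.

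\medskip\subsection{Conflicting with a Bottleneck Flow}

\par The following result is a heavy-traffic counterpart of Theorem 2 of \cite{MMT11}, and uses the same starvation mechanism. Together with the last example of Section 3, it shows that $b$ cannot be dropped from Theorem 1.

\medskip\par\textbf{Theorem 4: (Conflicting with a Bottleneck)} Suppose that the network of Section 2 satisfies Assumptions 1 and 2, and operates under Max-Weight-$\alpha$ with all parameters equal to $\alpha_0$. Let $h$ be a flow with $\kappa_h<2$ that is a bottleneck flow, or conflicts with one. Then, for all small $\eps$,
\[
J\geq c\,\eps^{-\alpha_0/(\kappa_h-1)}.
\]
If $\kappa_h=\min_f\kappa_f$, then $J\asymp\eps^{-\alpha_0/(\kappa_h-1)}=\eps^{-b}$.

\begin{proof}
(Sketch) Suppose that $h$ is in no bottleneck, and that the queues are usually shorter than $x$. A batch of flow $h$ whose size is a large multiple of $x$ wastes about $x$ units of bottleneck capacity. Such batches arrive at a rate of order $x^{-\kappa_h}$, and the total rate of waste is $\eps$. The complete proof is in Appendix 6.
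\end{proof}

\medskip\subsection{Practical Examples and Implications}

\par\textbf{Example 1: (Parallel Queues)} With a single server, the only bottleneck is the vector of ones. Hence, $\bar\alpha_j=\min_f\alpha_f$ for all $j$, and $a=(\min_f\alpha_f)(\max_f\theta_f)$. The cheapest queue stores the fluctuations of the burstiest flow.

\medskip\par\textbf{Example 2: ($n\times n$ Input-Queued Switch)} Let $n\geq2$, and let $\lambda^*$ be a positive doubly stochastic matrix. Then $\cT$ consists of the matrices with zero row and column sums. View the flows as edges of the complete bipartite graph on the ports. The unit vector of an edge lies in the span of $\cT$ and the unit vectors of a set of edges exactly when that set connects its endpoints. So, for Bernoulli traffic and parameters in $(0,1]$, Corollary 1 gives $J\asymp\eps^{-a}$, where \textbf{$a$ is the largest $\alpha$-parameter on a minimum spanning tree}. In the setting of Corollary 2, the exact exponent is $\alpha_0/(\kappa-1)$ if the heavy-tailed flows connect all $2n$ ports, and 1 otherwise.


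\bigskip\section{Discussion}

\par Under our tail assumptions, and when $a\geq b$, the Max-Weight-$\alpha$ policy attains the best possible order for the sum of the $\alpha$-moments, without knowing the rates or the bottlenecks. That order is determined by the linear span of the bottlenecks, the tail indices, and the $\alpha$-parameters.

\par Some questions remain. When $b>a$ and the last part of Theorem 4 does not apply, we do not determine the exponent, which lies in $[a,b]$. It may depend on combinations of large batches, of the kind studied in \cite{ST21}. We have not shown that the term $(\alpha_j-1)^+$ in $b$ is necessary. Finally, our constants come from a compactness argument, and the one in Theorem 1 depends on $\lambda^*$. So the explicit bound of \cite{MMT11} remains the one to use for questions about the size of the network.


\bigskip\section*{Appendix 1 - Background Material}

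\subsection*{1.1 \ \ Powers and Truncated Moments}

\par For every $\gamma>0$ and $u\neq0$, with constants that depend only on $\gamma$,
\begin{equation}\label{eq:pow}
\big|[z+u]^\gamma-[z]^\gamma\big|\asymp|u|\,(|z|+|u|)^{\gamma-1}.
\end{equation}
Indeed, both sides are homogeneous of degree $\gamma$, and their ratio extends to a positive continuous function on the compact set $\{|z|+|u|=1\}$.

\par Under Assumption 1, for any fixed $q>\kappa_j-1-\alpha_j$ and all $x>0$,
\begin{equation}\label{eq:trunc}
E\big[B_j^{1+\alpha_j}\min\{1,(B_j/x)^q\}\big]=\int_0^1E\big[B_j^{1+\alpha_j}1_{\{B_j>xy^{1/q}\}}\big]\,dy\leq Cx^{1+\alpha_j-\kappa_j}.
\end{equation}

\subsection*{1.2 \ \ A Random Walk with Restoring Drift}

\par The following is a variant of the classical moment bound for a single queue \cite{KW56}. We prove it because we need it uniformly in $\eps$.

\medskip\par\textbf{Lemma 3:} Fix $\delta\in(0,1]$. Let $Z_j(0)=0$ and $Z_j(t+1)=Z_j(t)+\xi_j(t)-\delta\sgn Z_j(t)$. Under Assumption 1, there is a constant $C$, depending also on $\delta$, such that
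\[
\frac1T\sum_{t<T}E\big[|Z_j(t)|^{\alpha_j}1_{\{|Z_j(t)|>x\}}\big]\leq Cx^{1+\alpha_j-\kappa_j},\qquad\forall x>0,\quad\forall T\geq1.
\]

\begin{proof}
Let $k(z)=[z]^{\alpha_j}\min\{1,(|z|/x)^{\kappa_j}\}$ and $\chi(z)=\int_0^zk(y)\,dy$. The function $k$ is odd and increasing, and $k(yz)\leq y^{\alpha_j+\kappa_j}k(z)$ for $y\geq1$ and $z\geq0$. Consider separately the cases $|u|\leq c|z|$ and $|u|>c|z|$, for a small $c$. This gives
\[
|k(z+u)-k(z)|\leq\frac\delta8k(|z|)+Ck(|u|),
\]
with $C$ independent of $x$. By convexity,
\[
\chi(z+u)-\chi(z)\leq uk(z+u)\leq uk(z)+\frac\delta8|u|k(|z|)+C|u|k(|u|).
\]
Take $u=\xi_j(0)-\delta\sgn z$. Then $|u|\leq2B_j$, $E|u|\leq4$, and $E[u]k(z)=-\delta k(|z|)$. Using Eq.~\eqref{eq:trunc} with $q=\kappa_j$,
\[
E[\chi(z+u)]-\chi(z)\leq-\frac\delta2k(|z|)+Cx^{1+\alpha_j-\kappa_j}.
\]
We sum this along the walk. The result follows because $\chi\geq0$, $\chi(0)=0$, and $|z|^{\alpha_j}1_{\{|z|>x\}}\leq k(|z|)$.
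\end{proof}

\subsection*{1.3 \ \ Concentration Functions and Unused Capacity}

\par For a random variable $Y$, let $\mathcal L(Y;\ell)=\sup_zP(z\leq Y\leq z+\ell)$. The Kolmogorov-Rogozin inequality (see \cite{E66}) states that, for IID $Y_1,\ldots,Y_n$ and $0<\ell\leq L$,
\begin{equation}\label{eq:KR}
\mathcal L(Y_1+\cdots+Y_n;L)\leq\frac{CL}{\ell\sqrt{n(1-\mathcal L(Y_1;\ell))}},
\end{equation}
where $C$ is an absolute constant.

\par For a bottleneck $w$, let $U_w(t)=1-w\cdot S(t)\geq0$ be its unused capacity. Under a stabilizing policy, or in a stationary regime, $(Q(T)-Q(0))/T\to0$ in probability. By the law of large numbers, $T^{-1}\sum_{t<T}S(t)\to\lambda$ in probability, and also in mean because these averages are bounded. Therefore,
\begin{equation}\label{eq:idle}
\lim_{T\to\infty}\frac1T\sum_{t<T}E[U_w(t)]=\eps.
\end{equation}


\bigskip\section*{Appendix 2 - Proof of Lemma 1}

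\subsection*{2.1 \ \ A Rounding Lemma}

\par Let $\psi_f(p)=[p]^{1/\alpha_f}$ be the inverse of $\phi_f$. Given a vector of scales $n\in(0,\infty)^F$, define, for real $y$ and $p$,
\[
D_f(y,p)=n_f\int_p^y\big(\psi_f(z)-\psi_f(p)\big)\,dz,\qquad N_f(p)=n_f\big(1+|\psi_f(p)|\big)^{1-\alpha_f}.
\]
Let $u=|y-p|>0$ and $\gamma=1/\alpha_f$. By Eq.~\eqref{eq:pow} and the monotonicity of the integrand,
\[
D_f(y,p)\asymp n_fu\,|\psi_f(y)-\psi_f(p)|\asymp n_fu^2(|p|+u)^{\gamma-1},\qquad N_f(p)\asymp n_f(|p|+1)^{\gamma-1}.
\]
The ratio $(|p|+u)/(|p|+1)$ lies between 1 and $u$. So, up to constants, $D_f(y,p)/N_f(p)$ lies between $u^2$ and $u^{1+\gamma}$. The same is true of $D_f(y,p)/N_f(y)$, because $|p|+u\asymp|y|+u$. Hence, there are a constant $K_0$ and a strictly increasing function $\omega$ with $\omega(0)=0$, depending only on $\alpha$, such that
\begin{align}
&D_f(y,p)\geq\omega(u)N_f(y),\label{eq:D1}\\
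&D_f(y,p)\leq K_0uN_f(p)\quad\mbox{and}\quad K_0^{-1}\leq N_f(y)/N_f(p)\leq K_0,\qquad\mbox{if }u\leq1,\label{eq:D2}\\
&n_f|\psi_f(y)-\psi_f(p)|\leq K_0\big(N_f(p)+D_f(y,p)\big).\label{eq:D3}
\end{align}

\par For $I\subset\{1,\ldots,F\}$ and vectors $y$ and $p$, we write $D_I(y,p)=\sum_{f\in I}D_f(y_f,p_f)$ and $N_I(p)=\sum_{f\in I}N_f(p_f)$. A \textbf{$\zeta$-perturbation at $p$} is a function $\pi(y)=\sum_{f\in I}\pi_f(y_f)$ such that
\[
|\pi_f(z)|\leq\zeta\big(N_f(p_f)+D_f(z,p_f)\big),\qquad\forall z\in\R,\quad\forall f\in I.
\]

\medskip\par\textbf{Lemma 4:} Let $r:\R^I\to(0,1]$ be any $\Z^I$-periodic function, not necessarily continuous. There exist constants $K,\zeta>0$ and a finite union $Y$ of translates of $\Z^I$, with the following property. For every vector of scales $n$ there is a function $\beta:Y\to\R$ such that, for every $p\in\R^I$ and every $\zeta$-perturbation $\pi$ at $p$:

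\par i) the function $\beta(y)-D_I(y,p)+\pi(y)$ attains its maximum over $Y$, and the maximum lies in $[-KN_I(p),0]$;

\par ii) every maximizer satisfies $\|y-p\|<r(y)$.

\medskip\par The essential point is that $Y$ does not depend on $n$. The perturbations and the bounds on the maximum are there for the induction.

\begin{proof}
We use induction on $|I|$. If $I$ is empty, $\R^I$ is a point and we take $\beta=0$. For nonempty $I$ we proceed in four steps. None of the constants chosen below depends on $n$.

\medskip\underline{Step 1: patterns.} A pattern consists of a nonempty set $I_1\subset I$ and a point $z\in\R^{I_1}$. Let $I_2=I\setminus I_1$. The induction hypothesis, applied to $I_2$ and $r(z,\cdot)$, gives $K'$, $\zeta'$, $Y'$, and, for each $n$, a function $\beta'$. By periodicity, $r'=\min_{y'\in Y'}r(z,y')$ is positive. Choose $\vartheta>0$ such that
\[
2\vartheta<\omega(r'),\qquad 2K_0\vartheta\leq1.
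\]
The points of the pattern are the elements of $(z+\Z^{I_1})\times Y'$. The bonus of such a point $y$ is $\vartheta\min_{f\in I_1}N_f(y_f)+\beta'(y_{I_2})$. Its score is its bonus plus $\pi(y)-D_I(y,p)$. The score equals $G_1(y_{I_1})+G_2(y_{I_2})$, where
\begin{align*}
G_1&=\vartheta\min_{f\in I_1}N_f(y_f)-D_{I_1}(y,p)+\sum_{f\in I_1}\pi_f(y_f),\\
G_2&=\beta'(y_{I_2})-D_{I_2}(y,p)+\sum_{f\in I_2}\pi_f(y_f).
\end{align*}
If $\pi$ is a $\zeta'$-perturbation, conclusions (i) and (ii) apply to $G_2$.

\medskip\underline{Step 2: finitely many patterns suffice.} Let $\nu(p)$ be the probability vector with entries $N_f(p_f)/N_I(p)$. The pair $(p\bmod1,\nu(p))$ lies in the product of a torus and a simplex. This is a compact space that does not depend on $n$. Fix a point $(z^0,\nu^0)$ of this space, and consider the pattern where $I_1$ is the support of $\nu^0$ and $z$ represents $z^0_{I_1}$.

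\par Suppose that $(p\bmod1,\nu(p))$ is within distance $\delta\leq1$ of $(z^0,\nu^0)$, and that $\pi$ is a $\zeta_1$-perturbation at $p$, with $\zeta_1\leq\zeta'$. Choose $y_{I_1}\in z+\Z^{I_1}$ within distance $\delta$ of $p_{I_1}$, and let $y_{I_2}$ maximize $G_2$. We have $N_{I_2}(p)\leq F\delta N_I(p)$. By Eq.~\eqref{eq:D2}, the score of $y$ is at least
\[
\Big(\frac{\vartheta}{K_0}\big(\min_{f\in I_1}\nu_f^0-\delta\big)-K_0\delta-\zeta_1(1+K_0)-K'F\delta\Big)N_I(p).
\]
The coefficient is positive when $\delta$ and $\zeta_1$ are small enough, depending on $(z^0,\nu^0)$. Taking a finite subcover, we obtain a finite list of patterns and constants $\mu,\zeta_1>0$ with the following property: for every $n$, every $p$, and every $\zeta_1$-perturbation at $p$, some point of some listed pattern has score at least $\mu N_I(p)$. We decrease $\zeta_1$ so that it is at most $\mu$, at most $1/2$, and at most the constant $\zeta'$ of every listed pattern.

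\medskip\underline{Step 3: the best point is close to $p$.} Consider a $\zeta_1$-perturbation, and a point $y$ of a listed pattern with score at least $\mu N_I(p)$. Since $G_2\leq0$,
\[
\vartheta\min_{f\in I_1}N_f(y_f)\geq(\mu-\zeta_1)N_I(p)+(1-\zeta_1)D_{I_1}(y,p)\geq\frac12D_{I_1}(y,p).
\]
By Eq.~\eqref{eq:D1}, $\omega(|y_f-p_f|)\leq2\vartheta$ for every $f\in I_1$. Therefore,
\begin{equation}\label{eq:close}
\|y_{I_1}-p_{I_1}\|<r'\leq r(z,y_{I_2})=r(y).
\end{equation}
This leaves finitely many choices of $y_{I_1}$. Since $G_2$ attains its maximum, the largest score over all listed patterns is attained. At a point that attains it, $y_{I_2}$ maximizes $G_2$, so $\|y_{I_2}-p_{I_2}\|<r(y)$. Together with Eq.~\eqref{eq:close}, this gives $\|y-p\|<r(y)$. By Eq.~\eqref{eq:D2}, the largest score is at most $(K_0\vartheta+\zeta_1)N_I(p)\leq N_I(p)$.

\par Let $Y$ be the set of all points of the listed patterns, and let $\hat\beta(y)$ be the largest bonus of $y$ among these patterns. We have shown that $\hat\beta$ satisfies the lemma for $\zeta_1$-perturbations, except that the maximum lies in $[0,N_I(p)]$.

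\medskip\underline{Step 4: lowering the maximum.} For $\Lambda\geq1$, let $P_I(y)=\sum_{f\in I}P_f(y_f)$, where
\[
P_f(z)=n_f\Lambda^{(\alpha_f-1)^+}\big(\Lambda+|\psi_f(z)|\big)^{1-\alpha_f}.
\]
Then $N_f\leq P_f\leq\Lambda^{|\alpha_f-1|}N_f$. By the mean value theorem,
\[
|P_f(z)-P_f(p_f)|\leq|1-\alpha_f|\,\Lambda^{-\min\{\alpha_f,1\}}\,n_f|\psi_f(z)-\psi_f(p_f)|.
\]
In view of Eq.~\eqref{eq:D3}, we can fix $\Lambda$ so that $y\mapsto P_I(p)-P_I(y)$ is a $(\zeta_1/2)$-perturbation at every $p$. Set $\beta=\hat\beta-P_I$, $\zeta=\zeta_1/2$, and $K=\max_f\Lambda^{|\alpha_f-1|}$. For a $\zeta$-perturbation $\pi$,
\[
\beta(y)-D_I(y,p)+\pi(y)=\hat\beta(y)-D_I(y,p)+\big\{\pi(y)+P_I(p)-P_I(y)\big\}-P_I(p),
\]
and the term in braces is a $\zeta_1$-perturbation. Step 3 gives (ii). It also gives (i), because $N_I(p)\leq P_I(p)\leq KN_I(p)$.
\end{proof}

\subsection*{2.2 \ \ A Piecewise Linear Function}

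\par From here to the end of Appendix 3, constants depend only on $F$ and $\alpha$. For $y\in\R^F$, let $m(y)$ be the smallest nonzero value of $|d\cdot y-k|$, over $d\in\{-1,0,1\}^F$ and $k\in\Z$. The function $r(y)=m(y)/(2F)$ is periodic, with values in $(0,1]$. For every such $d$,
\begin{equation}\label{eq:sign}
\|y-v\|<2r(y)\ \mbox{ and }\ d\cdot y>0\quad\Longrightarrow\quad d\cdot v>0,
\end{equation}
because $d\cdot y\geq m(y)>F\|y-v\|$. Taking $d$ to be a difference of two schedules, we see that if $\|y-v\|<2r(y)$, then every maximizer of $v\cdot s$ over $\cS$ maximizes $y\cdot s$.

\par Apply Lemma 4 to this function $r$, with $I=\{1,\ldots,F\}$. Let $\eta=\min_{y\in Y}r(y)>0$, which does not depend on the scales. Given $R$, set $L=2R/\eta$ and $n_f=L^{1/\alpha_f}$, and define
\[
\Phi(x)=L\max_{y\in Y}\Big\{y\cdot x+\beta(y)-\sum_fn_f\int_0^{y_f}\psi_f(z)\,dz\Big\}.
\]
If $p=\phi(x)/L$, then $x_f=n_f\psi_f(p_f)$. So the expression in braces differs from $\beta(y)-D_I(y,p)$ by a term that does not depend on $y$. By Lemma 4 with $\pi=0$, the function $\Phi$ is finite and convex, and every maximizer satisfies $\|y-p\|<r(y)$.

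\par On any bounded set of $x$, only finitely many $y$ can be maximizers. Hence, the subgradients of $\Phi$ at $x$ are the convex combinations of the vectors $Ly$, where $y$ is a maximizer. Moreover, $\|v-\phi(x)\|\leq2R=\eta L$ implies $\|v/L-y\|<2r(y)$ for each such $y$. The set of vectors for which a given schedule has maximum weight is convex. So every subgradient $g$ of $\Phi$ at $x$ has the following properties:

\par (P1) $\|g-\phi(x)\|\leq L$;

\par (P2) if $\|v-\phi(x)\|\leq2R$, every maximizer of $v\cdot s$ over $\cS$ maximizes $g\cdot s$.

\par At $x=0$, Eq.~\eqref{eq:sign} with $v=0$ and $d=\pm e_f$ shows that the only maximizer is $y=0$. Thus, $\Phi$ is minimized at zero. After subtracting a constant, $\Phi\geq0$ and $\Phi(0)=0$.

\subsection*{2.3 \ \ Smoothing}

\par We regularize the weights near zero, as is done at unit scale in \cite{STZ10}. Let $\hat\phi_f=\phi_f$ if $\alpha_f>1$, and let
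\[
\hat\phi_f(z)=\sgn(z)\min\big\{|z|^{\alpha_f},R^{1-1/\alpha_f}|z|\big\},\qquad\mbox{if }\alpha_f\leq1.
\]
Then $|\hat\phi_f-\phi_f|\leq R$. The function $\Psi(x)=\sum_f\int_0^{x_f}\hat\phi_f(z)\,dz$ is nonnegative, convex, differentiable, and coercive. For a constant $\tau\in(0,1)$, define the infimal convolution
\[
V_R(x)=\min\big\{(1-\tau)\Phi(x')+\tau\Psi(x'')\ :\ (1-\tau)x'+\tau x''=x\big\}.
\]
The minimum is attained, $V_R$ is convex and nonnegative, and $V_R(0)=0$. Fix $x$ and a minimizing pair. By the first order condition, $g=\hat\phi(x'')$ is a subgradient of $\Phi$ at $x'$. Keeping $x'$ fixed, we get
\begin{equation}\label{eq:smooth}
V_R(x+u)-V_R(x)\leq\tau\big(\Psi(x''+u/\tau)-\Psi(x'')\big)\leq g\cdot u+\sum_f|u_f|\,\big|\hat\phi_f(x_f''+u_f/\tau)-\hat\phi_f(x_f'')\big|.
\end{equation}
The last sum is $o(\|u\|)$. Since $V_R$ is convex, it is differentiable at $x$, with gradient $g$.

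\par By (P1), $\|\phi(x'')-\phi(x')\|\leq R+L=(1+2/\eta)R$. Since $x=x'+\tau(x''-x')$, Eq.~\eqref{eq:pow} gives
\[
|\phi_f(x_f)-\phi_f(x_f')|\leq C\tau^{\min\{\alpha_f,1\}}\,|\phi_f(x_f'')-\phi_f(x_f')|.
\]
We fix $\tau$, independently of $R$, so that $\|\phi(x)-\phi(x')\|\leq R$. Parts (i) and (ii) of Lemma 1 now follow from (P1) and (P2), applied at $x'$.

\par It remains to bound the sum in Eq.~\eqref{eq:smooth}. If $\alpha_f\leq1$, then $\hat\phi_f$ is odd, increasing, and concave on $\R_+$, so $|\hat\phi_f(z+y)-\hat\phi_f(z)|\leq2\hat\phi_f(|y|)$. If $\alpha_f>1$, we use Eq.~\eqref{eq:pow} and the identity $|x_f''|^{\alpha_f-1}=|g_f|^{1-1/\alpha_f}$. This proves part (iii). \qed


\bigskip\section*{Appendix 3 - Proof of Lemma 2}

\par Let $R'=C_1R$, where $C_1$ is chosen below. Define $H(g)=\max_{s'\in\cS}g\cdot s'$ and $\Delta=\|\phi(x+\sigma-s)-\phi(q)\|$. By convexity, and because $\sigma\in(1-\eps)\cC$,
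\[
V(x+\sigma-s)-V(x)\leq g\cdot(\sigma-s)\leq-\eps H(g)+\big(H(g)-g\cdot s\big).
\]
Lemma 1(i) gives $\|g-\phi(q)\|\leq CR'+\Delta$. If $\Delta\leq R'$, then $H(g)=g\cdot s$, by Lemma 1(ii). Otherwise, since $s$ has maximum weight for $\phi(q)$,
\[
H(g)-g\cdot s\leq F\|g-\phi(q)\|\leq C\Delta.
\]
Moreover, every $e_f$ is a feasible schedule and $q\geq0$, so
\[
H(g)\geq\|\phi(q)\|-\|g-\phi(q)\|\geq\frac34\|\phi(q)\|+\frac14\|g\|-\frac54\|g-\phi(q)\|.
\]
Hence, there is a constant $C_2$, which does not depend on $C_1$, such that
\begin{equation}\label{eq:pre}
V(x+\sigma-s)-V(x)\leq-\frac{3\eps}4\|\phi(q)\|-\frac\eps4\|g\|+C_2\eps R'+C_2\Delta1_{\{\Delta>R'\}}.
\end{equation}

\par The $f^{th}$ coordinates of $x+\sigma-s$ and $q$ differ by at most $y_f=1+|z_f|$. By Eq.~\eqref{eq:pow}, their weights differ by at most $Cy_f^{\alpha_f}$ if $\alpha_f\leq1$, and by at most $Cy_f(q_f+y_f)^{\alpha_f-1}$ if $\alpha_f>1$. For a small constant $c$, the latter quantity is at most $\eps q_f^{\alpha_f}/(4C_2)$ when $y_f\leq c\eps q_f$, and at most $C\eps^{1-\alpha_f}y_f^{\alpha_f}$ otherwise. So we can choose $C_1$ such that
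\[
\Delta\leq\max\Big\{\frac{\eps\|\phi(q)\|}{4C_2},\ C_1\Gamma(z)\Big\}.
\]
Consequently, $C_2\Delta1_{\{\Delta>C_1R\}}\leq(\eps/4)\|\phi(q)\|+C_1C_2\Gamma(z)1_{\{\Gamma(z)>R\}}$. Substituting in Eq.~\eqref{eq:pre} proves the lemma. \qed


\bigskip\section*{Appendix 4 - Proof of Theorem 1}

\par\underline{Step 1: moving the noise to the cheap queues.}

\par By Definition 2, for each flow $j$ we can write $e_j=u^j+v^j$, where $v^j\in\cT$ and $u^j$ is supported on $\{f:\alpha_f\leq\bar\alpha_j\}$. Then $v^j$ is supported on $\{f:\alpha_f\leq\alpha_j\}$. By Eq.~\eqref{eq:free}, there is a $\delta\in(0,1]$ such that $\lambda^*+\sum_jc_jv^j\in\cC$ whenever all $|c_j|\leq2\delta$. Let $Z_j(t)$ be the walks of Lemma 3, and define
\[
W(t)=\sum_jZ_j(t)v^j,\qquad\sigma(t)=\lambda+\delta\sum_j\sgn(Z_j(t))v^j,\qquad\Xi(t)=\sum_j\xi_j(t)u^j.
\]
Since $\eps\leq1/2$, we have $\sigma(t)\in(1-\eps)\cC$. The process $X(t)=Q(t)-W(t)$ satisfies $X(0)=0$ and
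\[
X(t+1)=X(t)+\sigma(t)-S(t)+\Xi(t).
\]
The vector $\Xi(t)$ has mean zero. It is independent of the history $\mathcal F_t$ up to and including the choice of $S(t)$.

\par The coordinate $W_f(t)$ involves only walks $Z_j$ with $\alpha_j\geq\alpha_f$. So there is a constant $C_3\geq1$ such that
\begin{equation}\label{eq:GW}
\Gamma(W(t))\leq C_3\max_j\ \eps^{-(\alpha_j-1)^+}\max\{1,|Z_j(t)|\}^{\alpha_j}.
\end{equation}
We set
\[
R=C_3\,\eps^{-\max\{a,b\}},\qquad V=V_{C_1R},\qquad g(t)=\nabla V\big(X(t)+\sigma(t)-S(t)\big).
\]
By Lemma 1(i), $V(x)$ grows no faster than $\sum_f|x_f|^{1+\alpha_f}$. The noise in $X_f$ comes only from flows with $\alpha_j\geq\alpha_f$. So $X_f(t)$ has a finite moment of order $1+\alpha_f$, and all expectations below are finite.

\medskip\underline{Step 2: the second order term.}

\par We claim that
\begin{equation}\label{eq:second}
E[V(X(t+1))\mid\mathcal F_t]\leq V\big(X(t)+\sigma(t)-S(t)\big)+\frac\eps4\|g(t)\|+C\eps R.
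\end{equation}
Apply Lemma 1(iii) with $u=\Xi(t)$. The linear term has conditional mean zero. The $f^{th}$ remainder term is increasing in $|u_f|$, and changes by at most a constant factor when $u_f$ or $R$ is multiplied by a constant. Also, $|\Xi_f(0)|\leq C\max\{B_j:\bar\alpha_j\geq\alpha_f\}$, and $\Xi_f=0$ if there is no such $j$. So it suffices to bound the expected remainder with $u_f$ replaced by $B_j$ and $g(t)$ held fixed, for each pair with $\alpha_f\leq\bar\alpha_j$. For such a pair,
\[
R\geq\eps^{-a}\geq\eps^{-\alpha_f\theta_j}.
\]

\par i) $\alpha_f\leq1$. Let $x=R^{1/\alpha_f}\geq\eps^{-\theta_j}$. The expected remainder is at most
\[
CR\cdot E\big[B_j\min\{(B_j/x)^{\alpha_f},B_j/x\}\big].
\]
If $\kappa_j\geq2$, this is at most $CR/x\leq C\eps R$. If $\kappa_j<2$, then $\alpha_f\leq\alpha_j<1$, and replacing $\alpha_f$ by $\alpha_j$ can only increase the minimum. Eq.~\eqref{eq:trunc} with $q=1-\alpha_j$ then gives the bound $CRx^{1-\kappa_j}\leq C\eps R$.

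\par ii) $\alpha_f>1$. Here $\theta_j=1$ and $E[B_j^{1+\alpha_f}]\leq C$. By Young's inequality, the expected remainder is at most
\[
C\big(\|g(t)\|^{1-1/\alpha_f}+1\big)\leq\frac{\eps}{4F^2}\|g(t)\|+C\eps^{1-\alpha_f}\leq\frac{\eps}{4F^2}\|g(t)\|+C\eps R.
\]

\par There are at most $F^2$ pairs, so Eq.~\eqref{eq:second} follows.

\medskip\underline{Step 3: the error due to $W(t)$.}

\par Define $x_j$ by $C_3\eps^{-(\alpha_j-1)^+}x_j^{\alpha_j}=R$. The definition of $b$ gives $x_j\geq\eps^{-1/(\kappa_j-1)}\geq1$. By Eq.~\eqref{eq:GW},
\[
\Gamma(W(t))1_{\{\Gamma(W(t))>R\}}\leq R\sum_jx_j^{-\alpha_j}|Z_j(t)|^{\alpha_j}1_{\{|Z_j(t)|>x_j\}}.
\]
Lemma 3 then implies that
\begin{equation}\label{eq:err}
\frac1T\sum_{t<T}E\big[\Gamma(W(t))1_{\{\Gamma(W(t))>R\}}\big]\leq CR\sum_jx_j^{1-\kappa_j}\leq C\eps R.
\end{equation}

\medskip\underline{Step 4: the moment bound.}

\par We combine Eq.~\eqref{eq:second} with Lemma 2, applied to $q=Q(t)$ and $z=W(t)$. The terms with $\|g(t)\|$ cancel, and
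\[
E[V(X(t+1))]-E[V(X(t))]\leq-\frac\eps2E\|\phi(Q(t))\|+C\eps R+CE\big[\Gamma(W(t))1_{\{\Gamma(W(t))>R\}}\big].
\]
We sum over $t<T$, and use $V\geq0$, $V(0)=0$, and Eq.~\eqref{eq:err}. This gives
\[
\frac1T\sum_{t<T}E\|\phi(Q(t))\|\leq CR,\qquad\forall T\geq1.
\]
Since $Q(t)$ converges in distribution, Fatou's lemma yields $J\leq F\cdot E\|\phi(Q)\|\leq CR$. \qed


\bigskip\section*{Appendix 5 - Proof of Theorem 3}

\par Choose $j$ with $\bar\alpha_j\theta_j=a>0$. By the minimality of $\bar\alpha_j$, the vector $e_j$ is not in the subspace $\cT+\mathrm{span}\{e_f:\alpha_f<\bar\alpha_j\}$. So there is a vector $w$ orthogonal to this subspace, with $w_j=1$. It is supported on $\{f:\alpha_f\geq\bar\alpha_j\}$. Being orthogonal to $\cT$, it is a finite linear combination $\sum_kc_kw^k$ of bottlenecks.

\par For a positive integer $n$, write $w\cdot(Q(t+n)-Q(t))=Y_t+Y_t'$, where
\[
Y_t=\sum_{i=t}^{t+n-1}w\cdot\xi(i),\qquad Y_t'=\sum_{i=t}^{t+n-1}w\cdot(\lambda-S(i))=\sum_{i=t}^{t+n-1}\sum_kc_k\big(U_{w^k}(i)-\eps\big).
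\]
Unused capacities are nonnegative, so Eq.~\eqref{eq:idle} and Markov's inequality give
\begin{equation}\label{eq:control}
\limsup_{T\to\infty}\frac1T\sum_{t<T}P(|Y_t'|>x)\leq\frac{Cn\eps}{x},\qquad\forall x>0.
\end{equation}

\par An interval of length $\ell$ misses either $\{0\}$ or $(\ell,\infty)$. Since $P(A_j(0)=0)\geq1-\lambda_j^*$,
\[
1-\mathcal L(A_j(0);\ell)\geq\min\big\{1-\lambda_j^*,\ P(A_j(0)>\ell)\big\}.
\]
Let $x\geq1$, and apply Eq.~\eqref{eq:KR} to the arrivals of flow $j$, with $L=6x$. If $\kappa_j\geq2$, we take $\ell=1/2$ and use $P(A_j(0)>0)\geq\lambda_j^2/M$. If $\kappa_j<2$, we take $\ell=L$ and use Assumption 2. Adding the independent contributions of the other flows cannot increase the concentration function. In both cases,
\[
P(|Y_t|\leq3x)\leq C\sqrt{x^{\min\{\kappa_j,2\}}/n}.
\]
Choose $n=\lceil C'x^{\min\{\kappa_j,2\}}\rceil$, with $C'$ so large that this is at most $1/4$. Then choose $x=c\,\eps^{-\theta_j}$, with $c$ so small that the right-hand side of Eq.~\eqref{eq:control} is at most $1/4$. For small $\eps$ we have $x\geq1$, as required. None of these choices depends on the policy.

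\par If $|Y_t|>3x$ and $|Y_t'|\leq x$, then $|w\cdot Q(t)|>x$ or $|w\cdot Q(t+n)|>x$. We average over $t$ and use convergence in distribution on $\Z_+^F$, to get
\[
2P(|w\cdot Q|>x)\geq1/2.
\]
On the event $\{|w\cdot Q|>x\}$, some flow with $\alpha_f\geq\bar\alpha_j$ has $Q_f>x/\|w\|_1$. Queue lengths are integers, so $Q_f^{\alpha_f}\geq Q_f^{\bar\alpha_j}$. Therefore, $J\geq\frac14(x/\|w\|_1)^{\bar\alpha_j}\geq c\,\eps^{-a}$. \qed


\bigskip\section*{Appendix 6 - Proof of Theorem 4}

\par If $h$ is a bottleneck flow, then $\bar\alpha_h=\alpha_0$, and the lower bound follows from Theorem 3. Otherwise, there are a flow $l$ that conflicts with $h$, and a bottleneck $w$ with $w_l>0$ and $w_h=0$. We start the Markov chain $Q(t)$ in steady state.

\par We will choose constants $\eta\in(0,1)$, $K_1$, $K_2$, and $x_0\geq1$, in this order. Suppose that $x\geq x_0$ satisfies $P(\|Q\|\leq x)\geq1/2$, and let $n=\lceil K_1x\rceil$. Denote by $\mathcal E_t$ the event that:

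\par i) $\|Q(t)\|\leq x$;

\par ii) $A_h(t)>K_2x$;

\par iii) $A_h(i)\leq K_2x$, for $t<i<t+n$;

\par iv) $|\sum_{i=t}^{t+n-1}\xi_f(i)|\leq\eta n$, for all $f\neq h$.

\par These four conditions are independent. By Assumption 1, condition (iii) fails with probability $O(x^{1-\kappa_h})$. The moments of order $1+\alpha_0$ are uniformly bounded, so the weak law of large numbers holds uniformly in $\eps$. Thus, for large $x_0$, conditions (iii) and (iv) each have probability at least $1/2$. Assumption 2 then gives $P(\mathcal E_t)\geq cx^{-\kappa_h}$.

\par On $\mathcal E_t$, and for $t<i<t+n$, we have $Q_h(i)\geq K_2x-n$, and $Q_f(i)\leq x+2n$ for $f\neq h$. Given $K_1$, choose $K_2$ so that $K_2x-n>F^{1/\alpha_0}(x+2n)$ for all $x\geq1$. Then queue $h$ outweighs all other queues together. It is served in each of these slots, and queue $l$ is not. Hence, $Q_l(t+n)\geq(\lambda_l-\eta)n$, and
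\begin{align*}
\sum_{i=t}^{t+n-1}U_w(i)&=n-\sum_{i=t}^{t+n-1}w\cdot A(i)+w\cdot Q(t+n)-w\cdot Q(t)\\
&\geq-\|w\|_1\eta n+w_l(\lambda_l^*/2-\eta)n-\|w\|_1x\ \geq\ x,
\end{align*}
provided $\eta$ is small and $K_1$ is large.

\par By (ii) and (iii), the events $\mathcal E_t$ and $\mathcal E_{t'}$ cannot both occur if $0<t'-t<n$. So the windows of those events that do occur are disjoint, and Eq.~\eqref{eq:idle} gives
\[
\eps\geq xP(\mathcal E_0)\geq cx^{1-\kappa_h}.
\]
This inequality fails for $x=c'\eps^{-1/(\kappa_h-1)}$ with $c'$ small, and this $x$ exceeds $x_0$ when $\eps$ is small. For this $x$ we must therefore have $P(\|Q\|>x)>1/2$, so that $J\geq x^{\alpha_0}/2$.

\par Finally, suppose that $\kappa_h=\min_f\kappa_f$. Since $\alpha_0\leq\kappa_h-1<1$, we have $a\leq b=\alpha_0/(\kappa_h-1)$, and Theorem 1 gives the matching upper bound. \qed


\medskip\end{document}
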